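# Generalization of Collaborative Local Ranking via Matrix Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapicioglu, Rosenberg, Schapire, and Jebara bounded the generalization error of low-rank matrices under the local ranking loss. Their proof combines Rademacher complexity with Warren's theorem from real algebraic geometry. We give a short proof that needs neither and has smaller constants. We count the possible loss functions by computing the trace of one rescaled matrix, using only the AM–GM and Cauchy–Schwarz inequalities. Hoeffding's inequality and a union bound then finish the proof.

## 1 Introduction

Matrix factorization describes the preferences of $m$ users over $n$ items with $r(m+n)$ real parameters, where $r$ is the rank. One expects roughly that many examples to suffice for learning. Kapicioglu et al. [9, Theorem 1] proved this, up to a logarithmic factor, when each example records a user's choice from a set of candidates. The difficulty is that the parameters are unbounded and the loss is discontinuous, so rounding the parameters to a grid does not work.

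Their proof counts sign configurations of polynomials and turns the count into a Rademacher bound for candidate pairs. It then reduces general candidate sets to pairs and applies a uniform convergence theorem. The last three steps can be replaced by a union bound over a finite class, as Srebro et al. [13] did for binary prediction. This is the simplest earlier route that we know of, but it leaves the hard step in place: in both papers, the count comes from a theorem of Warren [14]. The standard proofs of that theorem bound the number of connected components of real algebraic sets, using perturbations, critical points, and a Bézout-type inequality.

For *zero* patterns, Rónyai et al. [11] replaced algebraic geometry with linear algebra. They multiplied subsets of the given polynomials and observed that the products span a space of small dimension. Their argument does not distinguish positive values from negative ones. Alon et al. [1] note this contrast between the two problems, and recent work on low-rank sign matrices still invokes Warren's theorem [6].

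We show that the same products also count sign patterns. When they are evaluated at $N$ points with distinct strict sign patterns, their signs form $N$ orthogonal rows. Such a matrix has rank at least $\sqrt N$. This rank inequality is due to Forster [5], whose proof puts vectors in isotropic position (see also [2]). We prove it directly by rescaling rows and columns, so neither Warren's theorem nor Forster's is assumed.

The rescaling goes back to Sinkhorn [12], and obtaining it by minimization is classical [10]. Barak et al. [3] and Dvir et al. [4] used such scalings to bound the rank of matrices with a given zero pattern. Our Cauchy–Schwarz step is the Schur test, and our shift to remove ties is a standard device [7]. What we have not seen elsewhere is the scaling proof of Forster's inequality and its combination with the products of [11].

Section 2 recalls the setting and the bound to be proved. Section 3 contains the entire proof, and Section 4 concludes.

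## 2 Problem Formulation

Let $\mathcal U=\{1,\dots,m\}$ index the users and $\mathcal V=\{1,\dots,n\}$ the items. An example is a triple $(u,C,i)$, meaning that user $u$ chose item $i$ from a candidate set $C\subseteq\mathcal V$ containing $i$. Write $\mathcal X$ for the set of examples. The *local ranking loss* of $M\in\mathbb R^{m\times n}$ is

$$
L_M(u,C,i)=\frac{\left|\{j\in C\setminus\{i\} : M_{u,i}\le M_{u,j}\}\right|}{|C|-1}\in[0,1]. \tag{1}
$$

In particular, ties count as errors. If $C=\{i\}$, we take the loss to be $0$. For an integer $r\ge1$, define

$$
\mathcal L_r=\{L_M : M\in\mathbb R^{m\times n},\ \operatorname{rank}M\le r\}.
$$

Let $\mathcal D$ be any distribution on $\mathcal X$, and let $S$ consist of $d$ independent draws from $\mathcal D$. We write $\mathbb E_{\mathcal D}L_M$ for the expected loss and $\mathbb E_S L_M$ for the average loss on $S$. Fix $\delta\in(0,1)$. Theorem 1 of [9] asserts that, with probability at least $1-\delta$, every $M$ of rank at most $r$ satisfies

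$$
\mathbb E_{\mathcal D}L_M\le \mathbb E_S L_M+2\sqrt{\frac{2r(m+n)\ln\left(\frac{16emn}{r}\right)}{d}}+\sqrt{\frac{2\ln(2/\delta)}{d}}. \tag{2}
$$

Here $r\le\min(m,n)$ is understood, since larger values of $r$ add no matrices and eventually make the logarithm negative.

The only probabilistic result we use is Hoeffding's inequality [8]: if $Z_1,\dots,Z_d$ are independent, take values in $[0,1]$, and have mean $\mu$, then for every $\epsilon>0$,

$$
P\Big[\mu-\frac1d\sum_{t=1}^d Z_t>\epsilon\Big]\le e^{-2d\epsilon^2}. \tag{3}
$$

## 3 An Elementary Bound on the Generalization Error

We first prove the rank inequality, then use it to bound $|\mathcal L_r|$, and finally apply Equation 3.

**Lemma 1.** *Let $A\in\mathbb R^{N\times K}$ have no zero entries, and let $H\in\{-1,1\}^{N\times K}$ be its matrix of signs. If the rows of $H$ are pairwise orthogonal, then $N\le(\operatorname{rank}A)^2$.*

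*Proof.* Multiplying rows and columns of $A$ by positive numbers changes neither $H$ nor the rank. We use this freedom to arrange that

$$
\sum_{\ell}|A_{a,\ell}|=1\ \text{ for every row }a,\qquad \sum_a|A_{a,\ell}|=\frac NK\ \text{ for every column }\ell. \tag{4}
$$

To do so, minimize $F(w,z)=\sum_{a,\ell}w_a|A_{a,\ell}|z_\ell$ over nonnegative vectors with $\prod_a w_a=\prod_\ell z_\ell=1$. This domain is closed. On it, $F\ge(\min_{a,\ell}|A_{a,\ell}|)(\max_a w_a)(\max_\ell z_\ell)$ and both maxima are at least $1$. Hence the sublevel sets are compact and the minimum is attained.

At a minimizer, let $\rho_a=\sum_\ell w_a|A_{a,\ell}|z_\ell>0$ be the row sums, and let $g$ be their geometric mean. Replacing each $w_a$ by $w_ag/\rho_a$ respects the constraint and changes $F$ from $\sum_a\rho_a$ to $Ng$. By AM–GM, this is a strict decrease unless all $\rho_a$ are equal. So the row sums are equal, and by symmetry the column sums are equal. Dividing by the common row sum gives Equation 4.

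Now let $v\in\mathbb R^N$ be a unit vector and put $y=H^Tv$. Since $HH^T=KI$, we have $\|y\|^2=K$. Cauchy–Schwarz and Equation 4 give

$$
v^TAH^Tv=\sum_{a,\ell}v_aA_{a,\ell}\,y_\ell\le\Big(\sum_{a,\ell}|A_{a,\ell}|v_a^2\Big)^{1/2}\Big(\sum_{a,\ell}|A_{a,\ell}|y_\ell^2\Big)^{1/2}=\sqrt N.
$$

Let $v_1,\dots,v_R$ be an orthonormal basis of the column space of $A$, so that $R=\operatorname{rank}A$ and $A=\sum_t v_tv_t^TA$. Then

$$
N=\sum_{a,\ell}|A_{a,\ell}|=\operatorname{tr}(AH^T)=\sum_{t=1}^R v_t^TAH^Tv_t\le R\sqrt N.\qquad\square
$$

We apply Lemma 1 to a matrix whose rows represent all the loss functions.

**Lemma 2.** *Let $k=r(m+n)$. Then*

$$
|\mathcal L_r|\le\binom{2mn^2+k}{k}^2\le\left(e+\frac{2emn}{r}\right)^{2k}.
$$

*Proof.* Let $Q=\mathcal U\times\mathcal V\times\mathcal V$. By Equation 1, the function $L_M$ is determined by the set

$$
G(M)=\{(u,i,j)\in Q : M_{u,i}>M_{u,j}\}.
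$$

Choose matrices $M_1,\dots,M_N$ of rank at most $r$, one for each set $G(M)$ that such matrices realize. Then $|\mathcal L_r|\le N$. Multiply each $M_a$ by a large positive constant, so that all positive differences between its entries exceed $1$. Write $M_a=U_aV_a^T$ with $U_a\in\mathbb R^{m\times r}$ and $V_a\in\mathbb R^{n\times r}$, and regard $x_a=(U_a,V_a)$ as a point of $\mathbb R^k$.

For $q=(u,i,j)\in Q$, define the polynomial

$$
p_q(U,V)=(UV^T)_{u,i}-(UV^T)_{u,j}-1,
$$

which has degree at most $2$. The value $p_q(x_a)$ is positive if $q\in G(M_a)$ and negative otherwise. Call its sign $\sigma_{a,q}$. Form the matrix

$$
A_{a,J}=\prod_{q\in J}p_q(x_a),\qquad 1\le a\le N,\quad J\subseteq Q.
$$

Its entries are nonzero. If $a\ne a'$, then $\sigma_{a,q}\ne\sigma_{a',q}$ for some $q$, so the corresponding rows of signs have inner product

$$
\sum_{J\subseteq Q}\ \prod_{q\in J}\sigma_{a,q}\sigma_{a',q}=\prod_{q\in Q}\left(1+\sigma_{a,q}\sigma_{a',q}\right)=0.
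$$

Thus $N\le(\operatorname{rank}A)^2$ by Lemma 1.

Each column of $A$ lists the values at $x_1,\dots,x_N$ of a polynomial in $k$ variables of degree at most $2|Q|=2mn^2$. The space of all such polynomials has dimension $\binom{2mn^2+k}{k}$, which therefore bounds $\operatorname{rank}A$. This proves the first inequality. The second follows from $\binom tk\le(et/k)^k$ and $k\ge rn$. $\square$

The generalization bound follows at once, for candidate sets of every size.

**Theorem 1.** *Let $m,n,r,d$ be positive integers, let $\delta\in(0,1)$, and let $S$ consist of $d$ independent draws from a distribution $\mathcal D$ on $\mathcal X$. With probability at least $1-\delta$, every $M\in\mathbb R^{m\times n}$ of rank at most $r$ satisfies*

$$
\mathbb E_{\mathcal D}L_M\le \mathbb E_S L_M+\sqrt{\frac{r(m+n)\ln\left(e+\frac{2emn}{r}\right)}{d}}+\sqrt{\frac{\ln(1/\delta)}{2d}}. \tag{5}
$$

*In particular, Equation 2 holds.*

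*Proof.* The class $\mathcal L_r$ is finite, does not depend on $S$, and consists of $[0,1]$-valued functions. Apply Equation 3 to each of them with

$$
\epsilon=\sqrt{\frac{\ln|\mathcal L_r|+\ln(1/\delta)}{2d}}.
$$

The probability that some $L\in\mathcal L_r$ has $\mathbb E_{\mathcal D}L-\mathbb E_SL>\epsilon$ is at most $|\mathcal L_r|e^{-2d\epsilon^2}=\delta$. Lemma 2 and $\sqrt{\alpha+\beta}\le\sqrt\alpha+\sqrt\beta$ give Equation 5.

Finally, $e+2emn/r\le16emn/r$ whenever $r\le14mn$, and hence for every possible rank. So each term on the right of Equation 5 is at most the corresponding term of Equation 2. $\square$

The complexity term in Equation 5 is smaller than that in Equation 2 by a factor of at least $2\sqrt2$. This gain comes from the direct union bound. Our count has twice the exponent that Warren's theorem provides, and the union bound more than compensates for this loss.

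Kapicioglu et al. also observe that their bound improves when each item can share a candidate set with at most $b$ other items, as with nearby venues. Our proof covers this case too. In Lemma 2, keep only the triples $(u,i,j)$ for which $i$ and $j$ are distinct and can share a candidate set. These determine the loss on the restricted sample space, and $|Q|\le mnb$. The logarithm in Equation 5 becomes $\ln(e+2emb/r)$.

## 4 Conclusion

We proved the generalization bound for collaborative local ranking from a trace inequality, a count of monomials, and Hoeffding's inequality. Apart from the removal of ties, the counting argument used only the number of polynomials, their degree, and the number of variables. It therefore also shows that any $s$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $\binom{\Delta s+k}{k}^2$ sign patterns in $\{-1,1\}^s$. This bound can stand in for Warren's in other arguments that tolerate a constant factor in the exponent.
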